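# Short Proofs of the Computational Hardness of Truthfulness in Submodular Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Welfare in submodular combinatorial auctions is easy to approximate when incentives are ignored. Dobzinski and Vondrák showed that it becomes hard to approximate once truthfulness is required, even for succinctly described valuations. We give short proofs of their two main theorems.

Assuming $NP\neq RP$, we exhibit a class of succinctly described monotone submodular valuations on which no polynomial-time deterministic truthful mechanism achieves an $m^{1/2-\epsilon}$-approximation, for any constant $\epsilon>0$ ($m$ is the number of items). The proof compares just two reports of one bidder. It constructs no submenu, computes no prices, and does not place the mechanism inside a valuation.

Under the same assumption, for an absolute constant $\gamma>0$ and every fixed number $n\ge2$ of bidders, we exhibit such a class on which no polynomial-time truthful-in-expectation mechanism achieves an $n^\gamma$-approximation. This extends to $0.99$-approximate truthfulness when expected payments are nonnegative. The original proof assumed $NP\not\subseteq P/poly$. Ours replaces its density-boosting argument by a telescoping sum, and needs no advice.

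## 1 Introduction

Why should truthfulness make an easy approximation problem hard? For combinatorial auctions with submodular bidders we know that it does, but the existing proofs are intricate. The purpose of this paper is to give direct ones.

An instance consists of a set $M$ of $m$ items and $n$ bidders with valuations $v_i:2^M\to\mathbb R_+$. Each valuation is monotone and submodular, with $v_i(\emptyset)=0$. A mechanism assigns disjoint bundles $S_i$ and charges payments $p_i$. It is *truthful* if no bidder can increase $v_i(S_i)-p_i$ by misreporting, and *universally truthful* if this holds for every outcome of its coins. It is an *$\alpha$-approximation* if the expected welfare $\mathbf E\sum_i v_i(S_i)$ is always at least $1/\alpha$ times the optimum. A class of valuations is *succinctly represented* if its members have descriptions of length $poly(m)$ from which any value $v(S)$ can be computed in polynomial time. Bidders report descriptions, and the guarantees of a mechanism must hold for all valid descriptions.

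Without incentives, an $\frac{e}{e-1}$-approximation is possible [15]. Truthfully, one can achieve $O(\sqrt m)$ [5], and indeed $O(\sqrt{m/\log m})$ [13]. In the value oracle model, Dobzinski [4] ruled out a truthful $m^{1/2-\epsilon}$-approximation, and Dughmi and Vondrák [9] ruled out a truthful-in-expectation $m^{\gamma}$-approximation. Dobzinski and Vondrák [6] then proved computational hardness for both kinds of mechanism.

Their deterministic proof (see also [8]) starts from an exponentially large *structured submenu*: a family of equal-sized, almost equally priced bundles whose strict supersets are noticeably more expensive. It builds a circuit that recognizes this submenu by simulating the mechanism, places the circuit inside a valuation, and hashes the submenu onto the assignments of a formula. The later proofs we know of keep the structured submenu. Daniely, Schapira and Shahaf [3, Appendix F.2] combine it with the Sauer–Shelah lemma, assuming $NP\not\subseteq P/poly$. Qiu and Weinberg [13] sharpen the bound to $\Omega(\sqrt{m/\log m})$, assuming the randomized Exponential Time Hypothesis. For truthfulness in expectation, we know of no computational hardness proof other than that of [6].

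**Our main results** We reprove both main theorems of [6], each in a slightly stronger form. Both statements concern polynomial-time mechanisms and succinctly represented monotone submodular valuations, and both assume $NP\ne RP$.

- There is a class, with descriptions of $O(m^2)$ bits, that admits no deterministic or universally truthful $m^{1/2-\epsilon}$-approximation for any constant $\epsilon>0$ (Theorem 2.1).
- There is a constant $\gamma>0$ such that, for each fixed $n\ge2$, some class admits no truthful-in-expectation $n^\gamma$-approximation for $n$ bidders. The same holds for $0.99$-approximate truthfulness with nonnegative expected payments (Theorem 3.2).

The first proof uses no earlier result on auctions. The second quotes two general tools that [6] also uses: the Valiant–Vazirani theorem and binary list-decodable codes. We do not revisit the results of [6] on public projects and multi-unit auctions.

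**A word on our techniques** In the deterministic proof, we arrange that every bundle of maximum value either reveals a satisfying assignment or is *large*. A large bundle is excluded by comparing with a single additive report, so we never need to know what any bundle costs. Three ingredients are borrowed. Additive valuations with a small positive weight on every item come from [4], as does the use of geometrically shrinking deficits to obtain submodularity. The comparison of two reports is weak monotonicity [1]. Hashing the nodes of a binary tree comes from fast group testing [2, 12], and the subtree count in Lemma 2.3 is essentially that of Cheraghchi and Nakos [2].

In the randomized proof, we keep the repeated halving of [9] and the encoding by list-decodable codes of [6, 7]. The change is to work with square-root valuations and to track only the bidder's best attainable utility. Every halving then gains the same constant factor. This removes the density menus, the density-boosting inequality and the convex separation argument, and with them the advice.

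**Open questions** Like those of [6], our valuations are designed for the reduction. It would be interesting to find equally short arguments for natural bidding languages. We have also made no attempt to find the best exponent $\gamma$.

## 2 Deterministic Truthful Mechanisms for Combinatorial Auctions

**Theorem 2.1.** *There is a class of monotone submodular valuations, succinctly represented by $O(m^2)$ bits, with the following property. If for some constant $\epsilon>0$ it admits a polynomial-time $m^{1/2-\epsilon}$-approximation mechanism that is deterministic and truthful, or universally truthful, then $NP=RP$.*

**Proof sketch** Attach a random list of items to every partial assignment of a formula. A bundle *reaches* an assignment if it meets the lists of all its prefixes. Small bundles reach few partial assignments, and these can be enumerated. We give maximum value to a bundle if it reaches a satisfying assignment, or if the enumeration overflows.

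Now imagine an additive bidder whose favorite items include the lists along the path to a satisfying assignment. The lists look random, so a good mechanism has a noticeable chance of giving him a small bundle that meets them all. By truthfulness, a bidder with the first valuation then also receives a small bundle of maximum value. That bundle reveals a satisfying assignment.

### 2.1 The Bidding Language

**Additive valuations** The class contains all additive valuations whose item weights are nonnegative rationals of at most $m$ bits. They are described by their weight vectors.

**Tree valuations** Let $m=n^2$, where $n\ge4$ is a power of two. Let $\phi$ be a formula of length at most $m$ on $r<m$ variables, and let $h\in[n]$. A *node* is a binary string of length at most $r$, so the assignments are the leaves of the tree of nodes.

We give each node $u$ a list $H(u)\in M^h$. To describe $H$, identify the nodes with distinct elements of $\mathbb F_{2^m}$ and specify a polynomial of degree less than $m$ over this field. The first $h\log_2m\le m$ bits of its value at $u$ are read as $H(u)$. A *random* $H$ is given by a uniformly random such polynomial. By interpolation, any $m$ or fewer distinct nodes then receive independent, uniformly random lists.

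For a bundle $S$, let
$$T(S)=\{u:\ S\text{ contains an entry of }H(u')\text{ for every prefix }u'\text{ of }u\},$$
where the prefixes include the empty string and $u$ itself. Call $S$ *winning* if $|T(S)|\ge m$ or $T(S)$ contains a satisfying assignment of $\phi$. The tree valuation described by $(\phi,h,H)$ is
$$w(S)=\begin{cases}4^m&\text{if $S$ is winning,}\\ 4^m\,(1-2^{-|S|})&\text{otherwise.}\end{cases}$$

**Lemma 2.2.** *The function $w$ is monotone and submodular, satisfies $w(\emptyset)=0$, and can be evaluated in polynomial time.*

*Proof.* The set $T(S)$ is closed under prefixes. So a breadth-first search from the root, stopped once it has found $m$ nodes of $T(S)$, decides whether $S$ is winning. The empty bundle is not winning, so $w(\emptyset)=0$.

Supersets of winning bundles are winning. Hence the deficit $d=4^m-w\ge0$ satisfies $d(S+j)\le d(S)/2$ for $j\notin S$. This gives monotonicity. For distinct $j,j'\notin S$ it also gives
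$$d(S+j)+d(S+j')\le d(S)\le d(S)+d(S+j+j'),$$
which is the submodularity of $w$. □

**Lemma 2.3.** *For a random $H$, with probability at least $1-2^{-m}$, every bundle $S$ with $h|S|\le m/16$ has $|T(S)|<m$.*

*Proof.* If $|T(S)|\ge m$, then $T(S)$ contains a prefix-closed set of exactly $m$ nodes. There are at most $4^m$ such sets: visit the nodes in breadth-first order and record which children of each are present. A fixed $S$ meets all $m$ lists of a fixed such set with probability at most $(h|S|/m)^m\le16^{-m}$. A union bound gives a failure probability of at most $2^m\cdot4^m\cdot16^{-m}=2^{-m}$. □

### 2.2 The Reduction

Fix a mechanism as in the theorem, where we may assume $\epsilon<1/2$. Given a formula $\phi$ on $r\ge2$ variables, take the least power of two $n$ for which $m=n^2$ is at least the length of $\phi$ and $m^\epsilon\ge300r^2$. There will be $n$ bidders, and $m$ is polynomial in the length of $\phi$.

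In the *basic instance*, each bidder $i$ independently draws a uniformly random list $L_i\in M^n$. Let $c_i(S)$ count the entries of $L_i$ that lie in $S$, with multiplicity. The bidder's valuation is
$$v_i(S)=c_i(S)+\omega|S|,\qquad \omega=64r/n .$$
Let $R_i$ be his bundle, and call him *lucky* if $c_i(R_i)\ge\max\{4r^2,\ \omega|R_i|\}$.

**Lemma 2.4.** *There are $i\in[n]$ and $k\in\{4r^2,\dots,n\}$ such that, with probability at least $1/m$, bidder $i$ is lucky and $c_i(R_i)=k$.*

*Proof.* The lists have $m$ independent entries in all, so they cover at least $(1-1/e)m\ge m/2$ items in expectation. The expected optimum is therefore at least $m/2$, and the mechanism's expected welfare is at least $nm^\epsilon/2\ge150r^2n$.

A lucky bidder has $c_i(R_i)\le n$, and any other has $c_i(R_i)\le4r^2+\omega|R_i|$. With $N$ lucky bidders, the welfare is thus at most
$$Nn+4r^2n+2\omega m\le(N+132r^2)\,n.$$
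Hence $\mathbf E[N]\ge1$. There are at most $n^2=m$ pairs $(i,k)$, and the lemma follows. □

The next lemma is our only use of truthfulness.

**Lemma 2.5.** *Fix the other bidders' reports and the mechanism's coins. Suppose a bidder receives $R$ when he reports an additive valuation $v$, and $S$ when he reports a tree valuation $w$. If $R$ is winning and $v(R)<2^m$, then $S$ is winning and $v(S)\le v(R)$.*

*Proof.* Let $p$ and $p'$ be the two payments. Truthfulness gives $v(R)-p\ge v(S)-p'$ and $w(S)-p'\ge w(R)-p$. Adding these and using $w(R)=4^m$, we get
$$0\le4^m-w(S)\le v(R)-v(S)<2^m .$$
Thus $v(S)\le v(R)$. If $S$ were not winning, we would have $4^m-w(S)=4^m2^{-|S|}\ge2^m$. □

*Proof of Theorem 2.1.* For every pair $(i,h)\in[n]^2$, perform the following trial.

1. Draw the valuations of the bidders other than $i$ as in the basic instance.
2. Draw a random $H$ with lists of length $h$, and let bidder $i$ report the tree valuation $(\phi,h,H)$.
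3. Run the mechanism, and let $S$ be bidder $i$'s bundle. Search up to $m$ nodes of $T(S)$, and accept if one of them is a satisfying assignment.

This takes polynomial time and never accepts an unsatisfiable formula. So suppose that $x$ satisfies $\phi$. Take $(i,k)$ from Lemma 2.4 and consider the trial with $h=\lceil rn/k\rceil$. Since $4r^2\le k\le n$, we have $h\le2rn/k$ and $(r+1)h\le n$.

For the analysis only, form $L_i$ by concatenating the lists $H(u)$ of the $r+1$ prefixes of $x$, and appending fresh random items up to length $n$. Then $L_i$ is uniform in $M^n$ and independent of the other bidders' lists. Let $R$ be the bundle that bidder $i$ would receive, with the same coins, if he reported the corresponding additive valuation $v_i$. This imaginary run is distributed as the basic instance. So the event $G$ that $i$ is lucky in it with $c_i(R)=k$ has probability at least $1/m$.

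Condition on the other lists, the coins, and the *multiset* of entries of $L_i$. These determine $R$ and $G$, while the order of $L_i$ remains uniformly random. If $G$ holds, then $k$ of the $n$ entries lie in $R$. Each of the $r+1$ blocks of length $h$ therefore misses $R$ with probability at most $(1-k/n)^h\le e^{-r}$. As $(r+1)e^{-r}\le1/2$, we have $x\in T(R)$ with conditional probability at least $1/2$.

Consequently, with probability at least $\frac1{2m}-2^{-m}\ge\frac1{4m}$, three things happen together: $G$ holds, $R$ is winning, and the conclusion of Lemma 2.3 holds. In that case $v_i(R)\le2k<2^m$. By Lemma 2.5, $S$ is winning and $\omega|S|\le v_i(S)\le2k$. Hence
$$h|S|\le\frac{2rn}{k}\cdot\frac{2kn}{64r}=\frac m{16},$$
and so $|T(S)|<m$. Since $S$ is winning, $T(S)$ must contain a satisfying assignment, and the trial finds it.

Repeating all trials $4m$ times raises the acceptance probability above $1/2$. Thus SAT is in $RP$. □

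## 3 Truthful-in-Expectation Mechanisms for Combinatorial Auctions

**Definition 3.1.** *A mechanism is truthful in expectation if, whatever the others report, a bidder's expected utility from the truth is at least his expected utility from any other report. It is $0.99$-approximately truthful in expectation if the former is at least $0.99$ times the latter and all expected payments are nonnegative.*

Nonnegativity of payments is the convention of [9], and it is also used in [6].

**Theorem 3.2.** *There is an absolute constant $\gamma>0$ such that for every fixed $n\ge2$ there is a succinctly represented class of monotone submodular valuations with the following property. If it admits a polynomial-time $n^\gamma$-approximation mechanism for $n$ bidders that is truthful in expectation, or $0.99$-approximately so, then $NP=RP$.*

Since $RP\subseteq P/poly$, this implies the corresponding theorem of [6].

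**Proof background** We use two standard results.

- *Unique solutions* [14]. Suppose a randomized polynomial-time algorithm, given a formula with exactly one satisfying assignment, finds it with probability bounded below by a positive constant. Then $NP=RP$.
- *List decoding* [10]. For every fixed $\beta>0$ there are polynomial-time computable injections $\mathrm{Enc}:\{0,1\}^r\to\{\pm1\}^m$, with $m=poly(r)$, and a deterministic polynomial-time algorithm that, given $y\in\{\pm1\}^m$, lists all $x$ with $\langle\mathrm{Enc}(x),y\rangle\ge\beta m$.

**Proof sketch** Write $g_X(S)=\sqrt{|S\cap X|}$. Inside $g_X$ we hide a slightly larger multiple of $g_A$, where $A$ is a random half of $X$. If the mechanism cannot find $A$, then the valuation $1.01\,g_A$ can earn essentially no more utility than $g_X$. After $\log_2 n$ halvings, a bidder who wants a random $1/n$ fraction of the items does no better than one who wants all items at a polynomially smaller scale. This forces the welfare to be low.

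### 3.1 The Bidding Language

Fix $n\geq 2$. Let $\delta=(20n)^{-2}$, take the code with $\beta=\delta^2$, and put $\Delta=\delta\sqrt m$.

For $X\subseteq M$ and $\sigma\in\{\pm1\}^M$, write $\sigma(T)=\sum_{t\in T}\sigma_t$ and define
$$f_{X,\sigma}(S)=\Big(s^2+\frac{z^2}{10}\Big)^{1/4},\qquad s=|S\cap X|,\qquad z=\max\{|\sigma(S\cap X)|-\Delta^2,\ 0\}.$$
Call $S$ *unbalanced* if $z>0$. As in the symmetry gap method [16], the values of the other bundles do not involve $\sigma$.

**Lemma 3.3.** *The function $f=f_{X,\sigma}$ is monotone and submodular. If $\sigma$ is constant on $A\subseteq X$, then for every $S$,*
$$1.024\,\big(g_A(S)-\Delta\big)\ \le\ f(S)\ \le\ g_X(S)+\tfrac12\sqrt m\cdot\mathbf 1[S\text{ is unbalanced}].$$

*Proof.* Let $a$ and $b$ count the items of $S\cap X$ of each sign, and regard $Q=s^2+z^2/10$ as a function of real $a,b\ge0$. Here $s=a+b$ and $z=\max\{|a-b|-\Delta^2,0\}\le s$. So $Q\le1.1s^2$, and both first partial derivatives of $Q$ are continuous and at least $1.8s$. Off the lines $|a-b|=\Delta^2$, its second partial derivatives lie in $[1.8,2.2]$. Thus, off these lines and the origin, for $\partial,\partial'\in\{\partial_a,\partial_b\}$,
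$$4Q^{7/4}\,\partial\partial'\big(Q^{1/4}\big)=Q\,\partial\partial'Q-\tfrac34\,\partial Q\,\partial'Q\le(2.42-2.43)\,s^2<0 .$$
Away from the origin, the first partial derivatives of $Q^{1/4}$ are therefore positive and nonincreasing in both variables. The marginal value of an item of $X$ is the integral of one of them over a unit segment. Hence $f$ is monotone and submodular.

For the upper bound, $f=g_X$ when $z=0$, and $f\le1.1^{1/4}g_X$ always. For the lower bound, the bundle $S\cap A$ has $s\ge z$ and $\sqrt z\ge g_A(S)-\Delta$. So $f(S)\ge f(S\cap A)\ge1.1^{1/4}\sqrt z\ge1.024\,(g_A(S)-\Delta)$. □

We use two kinds of valuation. The parameters $\omega$ and $\lambda$ below are nonnegative rationals of at most $m$ bits.

**Root valuations** These are the functions $\sqrt{|S\cap A|+\omega^2|S|}$, described by $(A,\omega)$. They are monotone and submodular, being square roots of additive functions.

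**Hidden valuations** A tuple $(\lambda,X,\rho,\phi)$ describes $\lambda f_{X,\sigma}$. Here $\rho\in\{\pm1\}^M$, and $\phi$ is a formula of length at most $m^2$ on $r$ variables with exactly one satisfying assignment $x$. The signs are given by the coordinatewise product $\sigma=\rho\odot\mathrm{Enc}(x)$. As in [6], uniqueness of $x$ is part of what makes a description valid.

**Lemma 3.4.** *Given $(X,\rho,\phi)$ and $S$, one can compute $s$ and $z$ in polynomial time. If $S$ is unbalanced, one can also find $x$.*

*Proof.* Let $\chi\in\{\pm1\}^M$ equal $1$ exactly on $S\cap X$. Then
$$2\sigma(S\cap X)=\langle\mathrm{Enc}(x),\rho\rangle+\langle\mathrm{Enc}(x),\rho\odot\chi\rangle .$$
List-decode the four words $\pm\rho$ and $\pm\rho\odot\chi$, and test every candidate against $\phi$. If $S$ is unbalanced, the left side exceeds $2\beta m$ in absolute value, so $x$ is found. Whenever $x$ is found, we compute $z$ directly. Otherwise $z=0$. □

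To make all values rational, we add a concave term and round, a device also used in [11]. The class consists of the functions
$$\tilde v(S)=\big(\lfloor m^2v(S)\rfloor+|S|(2m-|S|)\big)/m^2,$$
where $v$ is a root or hidden valuation. Taking floors changes a second difference by less than $2$, while the added term is increasing and has second difference $-2$. So $\tilde v$ is monotone and submodular, $\tilde v(\emptyset)=0$, and $v\le\tilde v\le v+1$. Its values can be computed exactly in polynomial time, because the rational number $v(S)^4$ can. From now on, "reporting $v$" means submitting the description of $\tilde v$.

### 3.2 The Reduction

We are given a formula $\phi$ with exactly one satisfying assignment. By adding variables that are forced to be false, we may assume that its length is at most $r^2\le m^2$ and that $m$ is sufficiently large in terms of $n$. In particular, $\Delta\ge1$. Set
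$$\ell=\lceil\log_2n\rceil,\qquad\lambda_j=2\cdot1.01^{\,j-\ell}\quad(0\le j\le\ell),\qquad\omega=2\lambda_0 .$$
Let $X_j$ contain each item independently with probability $2^{-j}$. In the *basic instance*, bidder $i$ reports the root valuation $v_i$ described by $(A_i,\omega)$, where the sets $A_i$ are independent copies of $X_\ell$.

We run the mechanism in the following tests, each with a fresh uniformly random $\rho$.

- *Test $(i,j)$*, for $i\in[n]$ and $0\le j<\ell$. Bidder $i$ reports the hidden valuation $(\lambda_j,X_j,\rho,\phi)$. The others report as in the basic instance.
- *The two-bidder test.* Bidders 1 and 2 both report $(1,M,\rho,\phi)$. The others report the zero root valuation.

A test *succeeds* if a bidder who reported a hidden valuation receives an unbalanced bundle. Lemma 3.4 then yields the satisfying assignment. The second kind of test serves only to cover small $n$.

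**Lemma 3.5.** *Suppose the mechanism satisfies either condition of Definition 3.1, and every test $(i,j)$ succeeds with probability at most $\delta$. Then its expected welfare on the basic instance is at most $9n^{-1/70}\sqrt{nm}$.*

*Proof.* Fix $i$, and let the other bidders report as in the basic instance. Let $S(v')$ and $p(v')$ be bidder $i$'s bundle and payment when he reports $v'$. For any set function $v$, define
$$U(v)=\max_{v'}\ \mathbf E\big[v(S(v'))-p(v')\big],$$
where the expectation is over the other reports and the coins. If $v\le w+c$ pointwise, then $U(v)\le U(w)+c$. Moreover, every root or hidden valuation $v$ satisfies
$$U(0.99\,v)\le\mathbf E\big[\tilde v(S(v))-p(v)\big]\le\mathbf E\big[v(S(v))-p(v)\big]+1.\tag{1}$$
For exact truthfulness, the first inequality holds because $0.99v\le\tilde v$. For approximate truthfulness, it holds because nonnegative payments give $\mathbf E[0.99v-p]\le0.99\,\mathbf E[\tilde v-p]$ for every report.

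Put $u_j=\mathbf E\,U(\lambda_jg_{X_j})$. In test $(i,j)$, fix $X=X_j$ and $\rho$. Let $v=\lambda_jf_{X,\sigma}$ and $A=\{t\in X:\sigma_t=1\}$. Lemma 3.3 gives $\lambda_{j+1}g_A\le0.99v+2\Delta$. Applying (1) and then the upper bound of Lemma 3.3, we obtain
$$\begin{aligned}U(\lambda_{j+1}g_A)&\le\mathbf E\big[v(S(v))-p(v)\big]+3\Delta\\&\le U(\lambda_jg_X)+\sqrt m\,\Pr[S(v)\text{ is unbalanced}]+3\Delta .\end{aligned}$$
Now average over $X$ and $\rho$. Since $\sigma$ is uniform, $A$ is distributed as $X_{j+1}$. Therefore $u_{j+1}\le u_j+4\Delta$, and summing gives $u_\ell\le u_0+4\ell\Delta$.

Let $R_i$ and $p_i$ be bidder $i$'s bundle and payment in the basic instance. We have $\lambda_\ell g_{A_i}\ge2v_i-2\omega g_M$, and reporting $v_i$ is one option in the definition of $U$. We also have $\lambda_0g_M\le0.99v_i$, so (1) bounds $u_0=U(\lambda_0g_M)$. Together, these give
$$\mathbf E\big[2v_i(R_i)-2\omega\sqrt{|R_i|}-p_i\big]\le u_\ell\le u_0+4\ell\Delta\le\mathbf E\big[v_i(R_i)-p_i\big]+4\ell\Delta+1 .$$
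The payments cancel, leaving $\mathbf E[\tilde v_i(R_i)]\le2\omega\,\mathbf E\sqrt{|R_i|}+6\ell\Delta$.

Finally, sum over $i$. The bundles are disjoint, so $\sum_i\sqrt{|R_i|}\le\sqrt{nm}$. Also $6n\ell\Delta\le\sqrt m$, and $\omega=4\cdot1.01^{-\ell}\le4n^{-1/70}$ because $1.01^{70}>2$. The claimed bound follows. □

*Proof of Theorem 3.2.* Choose $n_0\ge2$ so that $n^{1/70}/36>n^{1/100}$ for all $n>n_0$. Then choose $0<\gamma\le1/100$ with $n_0^\gamma\le1.01$. We claim that, for an $n^\gamma$-approximation mechanism as in the theorem, some test succeeds with probability greater than $\delta$. Suppose not.

First let $n>n_0$. In the basic instance, an item belongs to $A_i$ and to no other $A_{i'}$ with probability $2^{-\ell}(1-2^{-\ell})^{n-1}\ge1/(2en)$. For large $m$, the law of large numbers shows that, with probability at least $3/4$, every bidder has at least $m/(9n)$ such items. The expected optimum is therefore at least $\sqrt{nm}/4$. By Lemma 3.5, the approximation ratio is at least $n^{1/70}/36>n^\gamma$, a contradiction.

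Next let $2\le n\le n_0$, and consider the two-bidder test. By Lemma 3.3, the mechanism's expected welfare is at most $\sqrt{2m}+\delta\sqrt m+n$. By the same lemma, giving the positive items to bidder 1 and the negative items to bidder 2 yields expected welfare at least $1.024\,(\sqrt2-2\delta-o(1))\sqrt m$. Since $\delta\le1/1600$, the ratio exceeds $1.01\ge n^\gamma$ for large $m$. This is again a contradiction.

Thus running all the tests finds the satisfying assignment in polynomial time, with probability at least the constant $\delta$. The Valiant–Vazirani theorem gives $NP=RP$. □
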